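# The factorization criterion for binary mixed graph models can require triply exponential accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Richardson's criterion characterizes the Markov model of an acyclic directed mixed graph, including its distributions with zeros, by a factorization of each ancestral margin. We determine how accurately these factorizations must hold to place a distribution on $n$ binary variables within a fixed total variation distance of the model. In the worst case the relative error must be as small as $2^{-2^{2^{\Theta(n)}}}$, even when districts have at most three vertices. Over unrestricted graphs, the coefficient of $n$ tends to one as the distance tends to zero. When heads have at most two vertices, the distance is at most linear in the error. Our construction also shows that comparing the maximum likelihood over the full model with a threshold is complete for the succinct existential theory of the reals, and hence NEXP-hard.

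## 1 Introduction

Richardson [13] showed that a distribution obeys the global Markov property for an acyclic directed mixed graph (ADMG) $\mathcal G$ exactly when

$$p(x_S)=\prod_{H\in[S]_{\mathcal G}}p(x_H\mid x_{\mathrm{tail}(H)})\tag{1}$$

for every ancestral set $S$. A full proof appears in [5]. The criterion needs no positivity assumption, and it underlies likelihood fitting for these models [4].

For a DAG the criterion is stable. The product for the full vertex set is itself a Markov distribution, so a distribution satisfying (1) up to a factor $e^{\pm\varepsilon}$ is within $\varepsilon$ of the model. We ask how much of this stability extends to ADMGs.

The obstruction can be seen in the graph

$$I\to A\leftrightarrow B\leftrightarrow C\leftarrow I,\qquad J\to B,$$

where $A,B,C$ are bits and $I,J$ are strings of bits. Here (1) gives

$$p(a,c\mid i,j)=p(a\mid i)\,p(c\mid i),\qquad p(b\mid i,j)=p(b\mid j).$$

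Put $\beta_j=P(B=1\mid J=j)$. Suppose that, for some value of $I$, we have $B=A$ when $J=x$, $B=C$ when $J=y$, and $B=A\wedge C$ when $J=z$. Then $\beta_z=\beta_x\beta_y$. A pattern of zeros can thus impose one equation for each of the exponentially many values of $I$. We show that a few further vertices force such a pattern to hold exactly in every nearby Markov distribution.

This leads to our main result, Theorem 3. For each $\delta<1$ and all large $n$, there are an ADMG on $n$ binary variables and a distribution at distance at least $\delta$ from its model for which every instance of (1) has relative error at most

$$2^{-2^{2^{cn}}},\qquad c=c(\delta)>0.$$

Districts of size three suffice. With larger districts and small $\delta$, the constant $c$ can be arbitrarily close to one, and it can never exceed one. Heads of size three are necessary (Theorem 4).

A stated purpose of [13] is to score these models. For a DAG, the maximum likelihood of a list of observations can be computed in polynomial time, however large the parent sets are. Theorem 12 shows that for ADMGs the problem is NEXP-hard, even approximately. This concerns the full model characterized by (1), with unrestricted parent sets. We make no such claim for the supremum over strictly positive distributions.

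The closest stability results concern approximate implication. Kenig [10] showed that approximate local independences for a DAG yield approximate global ones, whereas the intersection axiom has no linear relaxation. Kaced and Romashchenko [9] found conditional information inequalities that are not robust. Our question differs in that *all* the independences of the graph nearly hold, and we seek a nearby distribution satisfying them exactly. It is relevant to scores that measure fit by conditional mutual information [1, 6, 7]. We know of no earlier lower bound for it that grows with the size of an ADMG.

Two ingredients are borrowed. The device that preserves zeros is the three-player anticorrelation game [2, 11]. The encoding of exponentially many unknowns as conditional probabilities, and the use of exponentially long chains of products, appear in work on probabilistic logic [3, 14]. There the equations can be written in the logic, while here a graph must impose them.

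Notation is fixed in §2. We state the bounds and give the construction in §3, prove the bounds in §4, and treat scoring in §5.

## 2 Definitions and Basic Concepts

Variables are binary unless stated otherwise. We use the graphical notation of [13]. In particular, $\mathrm{dis}_S(v)$ is the *district*, or bi-directed connected component, of $v$ in the induced subgraph $\mathcal G_S$.

A *head* is a nonempty set $H$ that lies in one district $D$ of $\mathcal G_{\mathrm{an}(H)}$ and contains no proper ancestor of any of its members. Its *tail* is $(D\cup\mathrm{pa}(D))\setminus H$. To form the partition $[S]_{\mathcal G}$ of an ancestral set, remove from each district of $\mathcal G_S$ the vertices with no proper descendant in that district, and repeat on the remainder. Each set removed is a head.

Let $\mathcal M(\mathcal G)$ be the set of distributions obeying the global Markov property. Besides (1), we use two results of [12].

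* **Augmentation.** Suppose $Z$ m-separates $X$ from $Y$, and let $S=\mathrm{an}(X\cup Y\cup Z)$. Join two vertices of $S$ whenever $\mathcal G_S$ has a path between them whose inner vertices are all colliders. Then $Z$ separates $X$ from $Y$ in this undirected graph.
* **The ordered local property.** If $S$ is ancestral and $v\in S$ has no child in $S$, then $v$ is m-separated from the rest of $S$ by
$$\mathrm{mb}(v,S)=\big(\mathrm{dis}_S(v)\cup\mathrm{pa}(\mathrm{dis}_S(v))\big)\setminus\{v\}.$$
For any topological order, the resulting independences with $v$ last in $S$ imply the global Markov property.

### 2.1 Measures of error

Write $\|P-Q\|=\max_\Omega|P(\Omega)-Q(\Omega)|$, and let $\mathrm{dist}(P)$ be the distance from $P$ to $\mathcal M(\mathcal G)$ in this metric.

Let $\Pi_S$ be the right side of (1), with conditional probabilities given null events set to zero. The *factorization error* $\rho(P)\in[0,\infty]$ is the infimum of those $\varepsilon\ge 0$ for which

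$$e^{-\varepsilon}\Pi_S(x_S)\le p(x_S)\le e^{\varepsilon}\Pi_S(x_S)$$

for all ancestral $S$ and all $x_S$.

The *defect* of a statement $X\perp\!\!\!\perp Y\mid Z$ is the total variation distance between $p(x,y,z)$ and $p(x\mid z)p(y,z)$. Over all m-separations of $\mathcal G$, let $\Delta(P)$ be the largest defect and $\iota(P)$ the largest conditional mutual information, in nats. Elsewhere $\log$ has base two.

**Lemma 1.** *We have $\Delta\le4\rho$ and $2\Delta^2\le\iota\le4\rho$.*

*Proof:* Fix an m-separation and let $S=\mathrm{an}(X\cup Y\cup Z)$. Each set $H\cup\mathrm{tail}(H)$ in $\Pi_S$ has the form $D\cup\mathrm{pa}(D)$ with $D$ bi-directed connected, so it is complete in the augmented graph. Hence the margin of $\Pi_S$ on $X\cup Y\cup Z$ has the form $f(x,z)g(y,z)$. It agrees with $p(x,y,z)$ up to a factor $e^{\pm\rho}$, so

$$p(x,y,z)\,p(z)\le e^{4\rho}\,p(x,z)\,p(y,z).$$

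This gives $\iota\le4\rho$ and $\Delta\le1-e^{-4\rho}\le4\rho$. The remaining inequality is Pinsker's. □

### 2.2 Layered graphs

Call $\mathcal G$ *layered* if its districts can be ordered so that the parents of each district lie in earlier districts. These are the bi-directed chain graphs. Their heads are the bi-directed connected sets, their tails are the parent sets, and $[S]_{\mathcal G}$ consists of the districts of $\mathcal G_S$.

Let $D$ be a district and $E$ the union of the earlier districts. For $U\subseteq D$, let $[U]$ denote the set of bi-directed components of $U$. Applying (1) to $E\cup U$ and to $E$ shows that each $Q\in\mathcal M(\mathcal G)$ satisfies

$$q(x_U\mid x_E)=\prod_{H\in[U]}q(x_H\mid x_{\mathrm{pa}(H)})\qquad\text{whenever }q(x_E)>0.\tag{2}$$

There is an approximate converse.

**Lemma 2.** *Let $\mathcal G$ be layered. Suppose that for each district $D$, and for values $x_E$ of positive probability:*

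(a) *the components of every $U\subseteq D$ are independent given $x_E$;*

(b) *for every head $H\subseteq D$, the probability $p(x_H\mid x_E)$ depends on $x_E$ only through $x_{\mathrm{pa}(H)}$.*

*Allow one head of $\mathcal G$ to be an exception to* (b)*, with its probabilities varying by a factor of at most $e^\theta$ when $x_{\mathrm{pa}(H)}$ is fixed. Then $\rho(P)\le\theta$.*

*Proof:* For ancestral $S$, expand $p(x_S)=\prod_Dp(x_{S\cap D}\mid x_{S\cap E})$. Each factor is an average of $\prod_{H\in[S\cap D]}p(x_H\mid x_E)$ over values $x_E$ that agree on the parents of $S\cap D$.

An ordinary head contributes exactly $p(x_H\mid x_{\mathrm{pa}(H)})$. For the exceptional head, both its contribution and $p(x_H\mid x_{\mathrm{pa}(H)})$ are averages from a family of numbers within a factor $e^\theta$ of one another. If $p(x_S)=0$, the same comparison at the first vanishing factor gives $\Pi_S(x_S)=0$. □

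## 3 Approximate factorization

For $0<\delta<1$, let $\varepsilon_n(\delta)$ be the infimum of $\rho(P)$ over all ADMGs on $n$ binary variables and all $P$ with $\mathrm{dist}(P)\ge\delta$. This is the accuracy in (1) needed to guarantee distance less than $\delta$.

Let $\alpha_n$ be the supremum of the exponents $\alpha$ for which some inequality $\mathrm{dist}(P)\le C_n\,\rho(P)^\alpha$ holds for all such graphs and all $P$.

**Theorem 3.** *Put $\ell_n(\delta)=\log\log\log(1/\varepsilon_n(\delta))$.*

(i) *For each $\delta\in(0,1)$ there is $c>0$ such that $cn\le\ell_n(\delta)\le n+3$ for all large $n$. The lower bound is witnessed by layered graphs whose districts have at most three vertices.*

(ii) *For each $\gamma>0$ there is $\delta>0$ such that $\ell_n(\delta)\ge(1-\gamma)n$ for all large $n$.*

(iii) *$\log\log(1/\alpha_n)=(1+o(1))\,n$.*

*All three statements also hold with $\Delta$ or $\iota$ in place of $\rho$. For these two measures, $P$ may be restricted to be strictly positive.*

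Smaller heads behave quite differently.

**Theorem 4.** *If $\mathcal G$ has $n$ vertices and every head has at most two vertices, then $\mathrm{dist}(P)\le5^{n^2}\Delta(P)$, for arbitrary finite state spaces.*

### 3.1 Specifications and their graphs

A *specification* consists of a set $N$ of index bits, a connected bi-directed graph on a further set $K$, sets $\pi(v)\subseteq N$ for $v\in K$, and a predicate $\Psi(x_N,x_K)$. Put $\pi(H)=\bigcup_{v\in H}\pi(v)$.

An *exact solution* is a probability kernel $\kappa(x_K\mid x_N)$, defined for every $x_N$, such that:

* $\Psi$ holds with probability one;
* the components of every $U\subseteq K$ are independent;
* for connected $H$, the probability $\kappa(x_H\mid x_N)$ depends on $x_N$ only through $x_{\pi(H)}$.

A *solution with error $\theta$* is defined in the same way, except that for one $H$ these probabilities may vary by a factor $e^\theta$ when $x_{\pi(H)}$ is fixed.

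Suppose $\Psi$ is the last output of a circuit with $s$ gates, each an arbitrary Boolean function of at most $w$ bits. For a gate $g$, let $U_g$ consist of $g$ and its inputs. Call an assignment to $U_g$ *bad* if it gives $g$ the wrong value for those inputs, or if $g$ is the last gate and has value zero.

We build a layered graph in four steps.

1. Take as roots the bits $N$ and three further bits $R=(R_1,R_2,R_3)$.
2. Add the district $K$, with $\mathrm{pa}(v)=\pi(v)\cup R$.
3. Add a vertex for each gate, whose parents are $R$ and the inputs of that gate.
4. For each gate $g$, add a *guard*: three vertices $Y_{g1},Y_{g2},Y_{g3}$, pairwise joined by bi-directed edges, with $\mathrm{pa}(Y_{gi})=U_g\cup\{R_i\}$.

The number of vertices is

$$3+|N|+|K|+4s.\tag{3}$$

A solution $\kappa$ defines a distribution $P_\kappa$. The roots are independent fair bits. If $R\ne111$, so are the variables in $K$ and the gate variables. If $R=111$, draw $X_K$ from $\kappa$ and evaluate the gates correctly. Finally, draw the guards independently, each uniformly from the triples satisfying

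$$Y_{gi}\ne Y_{gj}\quad\text{whenever }i\ne j,\ R_i=R_j=1\text{ and }X_{U_g}\text{ is bad}.\tag{4}$$

Bad assignments never occur when $R=111$. Thus (4) constrains at most one pair, and there are four or eight permitted triples.

**Lemma 5.** *If $\kappa$ has error $\theta$, then $\rho(P_\kappa)\le\theta$.*

*Proof:* We check the hypotheses of Lemma 2. They are immediate for roots and gates, and they hold for $K$ by the definition of a solution.

Every nonempty subset of a guard is connected. Given the earlier variables, each guard bit is fair. A pair is uniform on $\{01,10\}$ if (4) applies to that pair, and uniform on $\{0,1\}^2$ otherwise. Which case occurs is determined by the parents of the pair. The law of the triple also depends only on its parents. □

The guards turn approximate agreement with $P_\kappa$ into exact constraints. For a gate $g$, a bad assignment $u$ and $i<j$, let $\Omega_{g,u,i,j}$ be the event $\{X_{U_g}=u,\ R_i=R_j=1\}$.

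**Lemma 6.** *Let $Q\in\mathcal M(\mathcal G)$. Suppose no root is constant under $Q$, and every event $\Omega=\Omega_{g,u,i,j}$ satisfies*

$$Q(\Omega)>0,\qquad Q(Y_{gi}=Y_{gj}\mid\Omega)<1/3.\tag{5}$$

*Then $q(x_K\mid x_N,R=111)$ is an exact solution. These hypotheses hold if $\|Q-P_\kappa\|<2^{-w-6}$ for a solution $\kappa$ with any error.*

*Proof:* Suppose the event $\{R=111,X_{U_g}=u\}$ has positive probability for some bad $u$. By (2), conditioning on it gives each pair $(Y_{gi},Y_{gj})$ the same law as conditioning on $\Omega_{g,u,i,j}$. By (5), the conditional probability that some pair agrees is less than one. This is impossible for three bits.

So when $R=111$, all gates are correct and $\Psi$ holds. The roots are mutually independent and nonconstant, so the kernel is defined at every $x_N$. The other requirements follow from (2) with $D=K$.

For the last assertion, note that $P_\kappa(\Omega)=2^{-3-|U_g|}\ge2^{-w-4}$, and that the pair always disagrees on $\Omega$ under $P_\kappa$. Hence $Q(\Omega)>3\cdot2^{-w-6}$ and $Q(\Omega,\ Y_{gi}=Y_{gj})<2^{-w-6}$. The roots are nonconstant because $\|Q-P_\kappa\|<1/2$. □

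### 3.2 A long chain of products

We now give a specification with only trivial exact solutions but very accurate nontrivial ones. The case $k=1$ is the graph of §1. Larger $k$ is needed only to obtain the sharp coefficient of $n$.

Fix $k\ge1$ and $b\ge3$, and put $L=2^b$ and $M=L^k$. The index bits encode $I=(I_1,\dots,I_k)\in\mathbb Z_L^k$ and $J\in\mathbb Z_L$. Let $I^{(d)}$ be $I$ with its $d$th coordinate replaced by $J$.

Take $K=\{A,C,B_1,\dots,B_k\}$, with every bi-directed edge except $A\leftrightarrow C$. Set

$$\pi(A)=\pi(C)=I,\qquad\pi(B_d)=I^{(d)}.$$

The only disconnected subset of $K$ is $\{A,C\}$. Every connected subset $H$ with at least two vertices has $\pi(H)=N$.

We order $\mathbb Z_L^k$ by the modular Gray code. The *rank* of $x$ is the integer whose base-$L$ digits, most significant first, are

$$x_1,\quad x_1+x_2,\quad\dots,\quad x_1+\dots+x_k\pmod L.$$

Adding one to a rank below $M-1$ increases a final segment of its digits by one modulo $L$. Hence words of consecutive ranks differ in one coordinate. The words $(-1,0,\dots,0)$, $(0,0,\dots,0)$ and $(1,0,\dots,0)$ have ranks $M-1$, $0$ and $j^*=(M-1)/(L-1)$ respectively, and $0<j^*<M/2$.

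The predicate $\Psi$ makes the following demands for each $d$, where $i=\mathrm{rank}(I)$ and $j=\mathrm{rank}(I^{(d)})$. For pairs not listed, it demands nothing.

| $i$ | $j$ | required value of $B_d$ |
|---|---|---|
| any | $i$ | $A$ |
| $i<M/2$ | $i+1$ | $A$ |
| $M/2\le i\le M-2$ | $i-1$ | $C$ |
| $M/2\le i\le M-2$ | $i+1$ | $A\wedge C$ |
| $M-1$ | $0$ | $C$ |
| $M-1$ | $j^*$ | $A\vee C$ |

Every listed pair occurs for some $d$, $I$ and $J$, because its two words differ in at most one coordinate.

Let $F$ be the Fibonacci number $F_{M/2+1}$, where $F_1=F_2=1$. Since $F\ge2^{M/4}$, we have

$$\log\log(F-1)\ge kb-3.\tag{6}$$

**Lemma 7.** *In any exact solution, there is $\tau\in\{0,1\}$ such that $A=\tau$ with probability one whenever $\mathrm{rank}(I)<M/2$.*

*Proof:* Let $a_i$ and $c_i$ be the probabilities of $A=1$ and $C=1$ when $\mathrm{rank}(I)=i$. The law of $B_d$ depends only on $I^{(d)}$. Taking $J=I_d$ in the first row therefore shows that $B_d=1$ has probability $a_j$ whenever $\mathrm{rank}(I^{(d)})=j$.

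The second row gives $a_0=\dots=a_{M/2}$. Call this value $\tau$. Since $A$ and $C$ are independent, the next two rows give

$$c_i=a_{i-1},\qquad a_{i+1}=a_ia_{i-1}\qquad(M/2\le i\le M-2).\tag{7}$$

Thus $a_{M-1}=\tau^F$. The last two rows give $c_{M-1}=\tau$ and

$$\tau=a_{j^*}=\tau+(1-\tau)\tau^F.$$

Hence $\tau\in\{0,1\}$. □

**Lemma 8.** *For $0<t\le1/2$ there is a solution with error $t^{F-1}$ in which $A=1$ has probability $t$ whenever $\mathrm{rank}(I)<M/2$.*

*Proof:* Put $a_i=t$ for $i\le M/2$, extend by (7), and set the remaining $c_i$ equal to $t$. Given the indices, draw $A$ and $C$ independently with probabilities $a_i$ and $c_i$. Set $B_d$ as the table requires. Where the table is silent, draw $B_d$ independently with probability $a_j$.

Only the singletons $\{B_d\}$ need checking. The probability of $B_d=1$ is $a_j$ except when $(i,j)=(M-1,j^*)$, which forces $d=1$. In that case it is $t+(1-t)t^F$ instead of $t$. The ratios for the two values of $B_1$ are

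$$1+(1-t)t^{F-1}\qquad\text{and}\qquad(1-t^F)^{-1}\le e^{2t^F}.$$

Both are at most $\exp(t^{F-1})$. □

**Lemma 9.** *The predicate $\Psi$ has a circuit with $b+O_k(1)$ gates whose fan-in is bounded in terms of $k$ alone.*

*Proof:* Let $u_l$ and $v_l$ be the digits of $i$ and $j$. The tests $j=i$, $j=i\pm1$, $i=M-1$, $j=0$ and $j=j^*$ are Boolean combinations of congruences

$$u_l\equiv c,\qquad v_l\equiv c,\qquad u_l-v_l\equiv c\pmod{2^b},\qquad c\in\{-1,0,1\}.$$

Over all $d$ there are $O_k(1)$ such congruences. Each concerns a signed sum of some of $I_1,\dots,I_k,J$.

Read these $k+1$ numbers one binary column at a time, starting with the least significant. Each congruence can be checked by storing a bounded carry and a failure flag. Let $\sigma=\sigma(k)$ be the total number of bits stored.

Now process $\sigma$ columns per stage. A stage needs $\sigma$ gates, each with at most $(k+2)\sigma$ inputs, so all the stages need at most $b+\sigma$ gates. One last gate reads the final state, the bits of $K$, and the leading bit of $I_1$, which determines whether $i<M/2$. □

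## 4 Proofs of the error bounds

### 4.1 The lower bound

**Proposition 10.** *For each $k\ge1$ there is $\delta_k>0$ with the following property. For all large $n$ there are a layered graph on $n$ vertices with districts of size at most $k+2$, an integer $F$, and distributions $P_t$ for $0<t\le1/2$, such that*

$$\rho(P_t)\le t^{F-1},\qquad\mathrm{dist}(P_t)\ge\delta_kt,\qquad\log\log(F-1)\ge\frac{k}{k+5}\,n-O_k(1).$$

*Proof:* Apply §3.1 to the specification of §3.2. By (3) and Lemma 9, the graph has at most $(k+5)b+O_k(1)$ vertices. Take the largest $b$ for which this bound is at most $n$, and pad with isolated independent fair bits. Padding neither increases $\rho$ nor decreases the distance. The bound on $F$ follows from (6).

Let $P_t$ be the distribution associated with the solution in Lemma 8. Lemma 5 bounds $\rho(P_t)$.

Suppose $Q\in\mathcal M(\mathcal G)$ and $\|Q-P_t\|<2^{-w-6}$, where $w=w(k)$ bounds the fan-in. By Lemmas 6 and 7, $Q$ gives probability zero to one of the two events

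$$\{R=111,\ \mathrm{rank}(I)<M/2,\ A=a\},\qquad a\in\{0,1\}.$$

Both have probability at least $t/16$ under $P_t$. Therefore

$$\mathrm{dist}(P_t)\ge\min\{2^{-w-6},\,t/16\}\ge2^{-w-6}\,t.\qquad\square$$

### 4.2 The upper bound

We use the quartic case of a theorem of Jeronimo, Perrucci and Tsigaridas [8, Theorem 1]. Let a compact connected subset of $\mathbb R^\nu$, $\nu\ge2$, be defined by $m$ polynomial equations and weak inequalities. Suppose these polynomials and a further polynomial $f$ have degree at most four and integer coefficients of absolute value at most $\Lambda$, where $\Lambda\ge2\nu+2m$. If $f$ is positive on the set, then throughout the set

$$f\ge\big(2^{4+3\nu/2}\Lambda\big)^{-\nu8^\nu}.\tag{8}$$

**Proposition 11.** *For every ADMG on $n$ binary variables, with $\nu=2^n$,*

$$\mathrm{dist}(P)\le2^{10\nu}\,\Delta(P)^{16^{-\nu}}.$$

*Proof:* Let $f$ be the sum of

$$\big(p(x,y,z)p(z)-p(x,z)p(y,z)\big)^2$$

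over all m-separations and all values $x,y,z$, regarded as a polynomial in the $\nu$ cell probabilities. There are at most $7^n\le\nu^3$ terms. Hence the coefficients of $f$ are at most $4\nu^7$ in absolute value, and $f(P)\le\nu^3\Delta(P)^2$. On the simplex, $f$ vanishes exactly on $\mathcal M(\mathcal G)$.

Suppose $\eta=\mathrm{dist}(P)>0$, and put $h=\lceil\nu/\eta\rceil$. Consider the polytope

$$\Big\{q:\ \sum_xq(x)=1,\quad\lfloor hp(x)\rfloor\le hq(x)\le\lfloor hp(x)\rfloor+1\ \text{ for all }x\Big\}.$$

It contains $P$, and its points are distributions within $\nu/(2h)\le\eta/2$ of $P$. So $f$ is positive on it. Applying (8) with $m=2\nu+1$ and $\Lambda=4\nu^7/\eta$ gives

$$\nu^3\Delta^2\ge\left(\frac{\eta}{64\,\nu^7\,2^{3\nu/2}}\right)^{\nu8^\nu}.$$

The result follows because $\Delta\le1$, $\nu8^\nu\le16^\nu$ and $64\,\nu^8\,2^{3\nu/2}\le2^{10\nu}$. □

This argument applies to any collection of conditional independence statements. On the scale of Theorem 3(ii) and (iii), ADMG models are therefore as unstable as any binary conditional independence model can be.

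### 4.3 Proof of Theorem 3

*Proof:* If $\mathrm{dist}(P)\ge\delta$, then Lemma 1 and Proposition 11 give

$$4\rho\ge\Delta\ge(\delta\,2^{-10\nu})^{16^\nu}.$$

Hence $\ell_n(\delta)\le n+3$ for large $n$. The same two results give $\alpha_n\ge16^{-\nu}$, so $\log\log(1/\alpha_n)\le n+2$.

For (ii), take $t=1/2$ in Proposition 10 and choose $k$ with $k/(k+5)>1-\gamma$. For (iii), let $t\to0$ there. This shows $\alpha_n\le1/(F-1)$, and $k$ is arbitrary.

For the lower bound in (i), take $k=1$ and $t=1/2$. Form $r$ independent copies of the example on $\lfloor n/r\rfloor$ vertices, padding as before. The factorization error is at most $r2^{1-F}$.

Under any Markov distribution the copies are independent, and each is Markov for its own graph. The affinity $\mathrm{aff}(P,Q)=\sum_x\sqrt{p(x)q(x)}$ is multiplicative over products and satisfies

$$1-\|P-Q\|\le\mathrm{aff}(P,Q)\le\sqrt{1-\|P-Q\|^2}.$$

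So the distance to the model is at least $1-(1-\delta_1^2/4)^{r/2}$. This exceeds $\delta$ for some $r$ depending only on $\delta$. Thus $\ell_n(\delta)\ge n/(6r)-O_\delta(1)$.

Lemma 1 transfers both directions of the argument to $\Delta$ and $\iota$. These two functions and $\mathrm{dist}$ are continuous on the simplex. For them, the examples can be made strictly positive by mixing in a sufficiently small multiple of the uniform distribution. □

### 4.4 Proof of Theorem 4

We reduce the local Markov property at a vertex to a nested list of statements, and then enforce these one at a time. The nesting is due to Hu and Evans [6], who treat maximal ancestral graphs. We give the argument for ADMGs.

*Proof:* Let $v$ be last in a topological order of the vertex set $V$. Let $z_1,\dots,z_r$ be the other vertices that form a head with $v$. If two of them were incomparable under ancestry, they would form a head of size three with $v$. We may therefore assume $z_s\in\mathrm{an}(z_{s+1})$.

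Put $T_0=\mathrm{mb}(v,\mathrm{an}(v))$ and $T_s=\mathrm{mb}(v,\mathrm{an}(\{v,z_s\}))$. For $s<r$ put

$$T'_s=T_{s+1}\setminus\{z_{s+1}\},\qquad V_s=V\setminus\mathrm{de}(z_{s+1}),$$

and let $T'_r=V\setminus\{v\}$ and $V_r=V$. No $z_s$ is an ancestor of $v$. It follows that $T'_s\subseteq V_s$ and

$$T_0\subseteq T'_0\subseteq T_1\subseteq\dots\subseteq T_r\subseteq T'_r.$$

Let $S\ni v$ be ancestral, and let $s$ be the largest index with $z_s\in S$, or zero if there is none. The vertices of $\mathrm{dis}_S(v)$ with no proper descendant in that district form a head $H\ni v$, and $\mathrm{mb}(v,S)=\mathrm{mb}(v,\mathrm{an}(H))$. So this blanket is some $T_j$ with $j\le s$. It also contains $T_s$. Hence $\mathrm{mb}(v,S)=T_s$, and $S\subseteq V_s$.

The local property at $v$ therefore amounts to

$$v\perp\!\!\!\perp V_s\setminus(T_s\cup\{v\})\mid T_s\qquad(0\le s\le r).\tag{9}$$

We claim that, if the margin on $V\setminus\{v\}$ is Markov, then (9) follows from the weaker statements

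$$v\perp\!\!\!\perp T'_s\setminus T_s\mid T_s\qquad(0\le s\le r).\tag{10}$$

Use downward induction on $s$. The two statements coincide for $s=r$. For $s<r$, write $z=z_{s+1}$ and $O=V_s\setminus(T'_s\cup\{v\})$.

The set $S=(V_s\setminus\{v\})\cup\{z\}$ is ancestral, and $z$ has no child in it. Since $\mathrm{dis}_S(z)\subseteq\mathrm{dis}_{V_{s+1}}(v)$, we have $\mathrm{mb}(z,S)\subseteq T'_s$. The Markov property of the margin thus gives $z\perp\!\!\!\perp O\mid T'_s$. The induction hypothesis gives $v\perp\!\!\!\perp O\mid T'_s\cup\{z\}$. By contraction, $v\perp\!\!\!\perp O\mid T'_s$. A second contraction, with (10), proves the claim.

We now build a Markov distribution one vertex at a time. Given a Markov approximation to the margin on $V\setminus\{v\}$, extend it by any version of $p(x_v\mid x_{V\setminus\{v\}})$. This does not change the distance. Then enforce (10) for $s=0,\dots,r$ in turn, as follows.

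Let $Q$ be the current distribution, and put $\eta=\|Q-P\|$. By the triangle inequality, $q(x\mid z)q(y,z)$ is within $3\eta$ of $p(x\mid z)p(y,z)$ for any triple of disjoint sets. Each statement in (10) is an m-separation, so its defect under $Q$ is at most $\Delta(P)+4\eta$.

Resample $X_v$ through an optimal coupling of $q(x_v\mid x_{T'_s})$ with $q(x_v\mid x_{T_s})$. The probability of a change equals the defect. The resampling enforces the $s$th statement and preserves the margins on $V\setminus\{v\}$ and $T_s\cup\{v\}$. By nesting, it preserves the earlier statements too. The new distance is at most $5\eta+\Delta(P)$.

Over all vertices there are at most $n(n+1)/2$ such steps, starting from distance zero. This gives the stated bound. □

## 5 The complexity of scoring

The class $\mathrm{succ}\exists\mathbb R$ consists of the problems reducible in polynomial time to existential sentences over the reals that are described by Boolean circuits. We use three facts about it.

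* It contains NEXP [14, Theorem 4.5].
* It equals nondeterministic exponential time on a real RAM [3, Lemma 2].
* The following problem is complete for it [14, Lemma 6.4]. Given circuits that list a system of equations of the forms $x=1/8$, $x+y=z$ and $xy=z$, decide whether the system has a solution in $[-1/8,1/8]$.

**Theorem 12.** *Given an ADMG $\mathcal G$, a list of binary observations $x^{(1)},\dots,x^{(m)}$ and a rational $\lambda$, deciding whether*

$$\max_{Q\in\mathcal M(\mathcal G)}\ \prod_{l=1}^m q(x^{(l)})\ \ge\ \lambda$$

*is $\mathrm{succ}\exists\mathbb R$-complete. For each fixed $\gamma\in(0,1)$, it remains hard for layered graphs with districts of size at most three, under the promise that the maximum either equals $\lambda$ or is at most $2^{-m^{1-\gamma}}\lambda$.*

Since $\mathrm P\ne\mathrm{NEXP}$, this rules out a polynomial time algorithm without any unproved assumption.

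*Proof:* For membership, guess the probability table, check all its independence equations, and evaluate the likelihood. We prove hardness in three steps.

*Step 1: equations on probabilities.* For a Boolean function $f$ of two bits, let $\hat f(x,y)$ be its expectation at independent bits with means $x$ and $y$. Equations $z=\hat f(x,y)$ over $[0,1]$ express copying, complementation and multiplication. The equation $x=1-x$ supplies $1/2$, and hence $1/8$. They also express addition: for $x,y,z\in[0,1]$,

$$x+y=z\iff\exists u\in[0,1]:\quad y=(1-x)u,\quad z=x+u-xu.$$

In the complete problem above, replace each unknown $x$ by $x^+-x^-$, where $x^+$ and $x^-$ are each one eighth of an unknown in $[0,1]$. Move negative terms to the other side of each equation. Each side is now a sum of at most three terms in $[0,1/8]$, so the operations just listed express it.

We obtain an equivalent system of equations $z=\hat f(x,y)$. By adding copies and dummy unknowns, we make the three unknowns in each equation distinct. Each original unknown or equation produces boundedly many new ones, so the new system is still described by circuits of polynomial size.

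*Step 2: the graph.* Let $I$ index the equations and $J$ the unknowns. Take $K$ to be $A\leftrightarrow B\leftrightarrow C$, with $\pi(A)=\pi(C)=I$ and $\pi(B)=J$. If equation $I$ reads $z=\hat f(x,y)$, let $\Psi$ demand $B=A$, $B=C$ or $B=f(A,C)$ when $J$ indexes $x$, $y$ or $z$ respectively.

For an exact solution $\kappa$, the numbers $\kappa(B=1\mid J=j)$ solve the system. Conversely, take a solution of the system. Given $I$, draw $A$ and $C$ independently with means $x$ and $y$. Set $B$ as demanded, and otherwise draw it independently with mean equal to unknown number $J$. This is an exact solution.

Apply §3.1 to a polynomial size circuit for $\Psi$ with $w=2$. All districts of the resulting graph have size at most three.

*Step 3: the data.* Take every assignment to $N$, $K$ and the gates that has at most three ones outside $K$. Combine it with each of the seven values $R\ne111$, and list each combination eight times. Within these eight rows, fill in each guard so that the triples permitted by (4) occur equally often.

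This list has polynomial length. Each root takes both values, and every assignment to every $U_g$ occurs with every $R\ne111$. Let $\hat p$ be the empirical distribution. At observed parent values, $\hat p$ makes $X_K$ uniform and gives each guard the law prescribed in §3.1. Put

$$\lambda=\prod_l\prod_D\hat p\big(x_D^{(l)}\mid x_{\mathrm{pa}(D)}^{(l)}\big),$$

where $D$ ranges over districts. If $Q\in\mathcal M(\mathcal G)$ has likelihood $\mathrm{lik}(Q)>0$, then (1) gives

$$\ln\frac{\lambda}{\mathrm{lik}(Q)}=\sum_D\sum_y m_{D,y}\,\mathrm{KL}\big(\hat p_D(\cdot\mid y)\,\big\|\,q_D(\cdot\mid y)\big).\tag{11}$$

Here $y$ ranges over observed values of $X_{\mathrm{pa}(D)}$, and $m_{D,y}$ counts their occurrences. In particular, $\mathrm{lik}(Q)\le\lambda$.

Suppose an exact solution $\kappa$ exists. Modify $P_\kappa$ by using the empirical laws for the roots, and the empirical conditional laws for the gates when $R\ne111$. The proof of Lemma 5 still applies, with $\theta=0$, so the result is Markov. Every term in (11) vanishes, and the maximum is $\lambda$.

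Suppose no exact solution exists, and let $Q$ be Markov with positive likelihood. Its roots are nonconstant, and every event $\Omega_{g,u,i,j}$ has positive probability. By Lemma 6, some guard pair agrees with probability at least $1/3$ given its event $\Omega_{g,u,i,j}$. By (2), this remains true when the third bit of $R$ is fixed at zero.

That parent value occurs at least eight times in the data, and the pair disagrees each time. Its term in (11) is therefore at least $8\ln(3/2)$, so $\mathrm{lik}(Q)<\lambda/2$.

Finally, if the list has length $m_0$, repeat it $r=m_0^{\lceil1/\gamma\rceil}$ times and replace $\lambda$ by $\lambda^r$. The gap becomes at least $2^r$, and $r\ge(rm_0)^{1-\gamma}$. □

## References

[1] B. Andrews, G. F. Cooper, T. S. Richardson and P. Spirtes. The m-connecting imset and factorization for ADMG models. arXiv:2207.08963, 2022.

[2] R. Arnon-Friedman, R. Renner and T. Vidick. Non-signalling parallel repetition using de Finetti reductions. arXiv:1411.1582, 2014.

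[3] M. Bläser, J. Dörfler, M. Liśkiewicz and B. van der Zander. The existential theory of the reals with summation operators. *ISAAC*, 2024. arXiv:2405.04697.

[4] R. J. Evans and T. S. Richardson. Maximum likelihood fitting of acyclic directed mixed graphs to binary data. *UAI*, 2010. arXiv:1203.3479.

[5] R. J. Evans and T. S. Richardson. Markovian acyclic directed mixed graphs for discrete data. *Annals of Statistics* 42:1452–1482, 2014.

[6] Z. Hu and R. J. Evans. Towards standard imsets for maximal ancestral graphs. arXiv:2208.10436, 2022.

[7] Z. Hu and R. J. Evans. A fast score-based search algorithm for maximal ancestral graphs using entropy. arXiv:2402.04777, 2024.

[8] G. Jeronimo, D. Perrucci and E. Tsigaridas. On the minimum of a polynomial function on a basic closed semialgebraic set and applications. *SIAM Journal on Optimization* 23, 2013. arXiv:1112.0544.

[9] T. Kaced and A. Romashchenko. Conditional information inequalities for entropic and almost entropic points. arXiv:1207.5742, 2012.

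[10] B. Kenig. Approximate implication for probabilistic graphical models. arXiv:2310.13942, 2023.

[11] C. Lancien and A. Winter. Parallel repetition and concentration for (sub-)no-signalling games via a flexible constrained de Finetti reduction. arXiv:1506.07002, 2015.

[12] T. S. Richardson. Markov properties for acyclic directed mixed graphs. *Scandinavian Journal of Statistics* 30:145–157, 2003.

[13] T. S. Richardson. A factorization criterion for acyclic directed mixed graphs. *UAI*, 2009. arXiv:1406.6764.

[14] B. van der Zander, M. Bläser and M. Liśkiewicz. The hardness of reasoning about probabilities and causality. *IJCAI*, 2023. arXiv:2305.09508.
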